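# UNIVERSALITY OF THE SECOND-ORDER MINIMAX RISK OVER WIDE CONVEX SETS, UNIFORMLY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract.* A vector known to lie in a convex body $\Theta\subset\mathbb R^n$ is observed with i.i.d. errors of mean zero, variance one and tails $o(t^{-4})$. We prove that the minimax quadratic risk is $n-(4+o(1))\lambda(\Theta)$, where $\lambda$ is the first Dirichlet eigenvalue, along every sequence of bodies that satisfies a Lindeberg condition. The dimension is unrestricted. The condition is necessary for normal errors, and it holds if the bodies contain cubes whose side tends to infinity. The formula also holds for isotropic log-concave error vectors if this side grows faster than $\log n$. It can fail for pairwise independent errors.

*Key words and phrases.* Minimax, Fisher information, convex body, Dirichlet eigenvalue.

**1. Introduction.** Let $Y_i=\vartheta_i+X_i$, $i=1,\dots,n$, where the errors have mean zero and variance one, and the vector $\vartheta$ is known to lie in a convex body $\Theta$. The estimate $Y$ has quadratic risk $n$, and the question is how much the restriction saves. For normal errors, fixed $n$ and large dilations of a fixed smooth domain, the answer goes back to Levit (1980), Berkhin and Levit (1980) and Bickel (1981):

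$$\text{minimax risk}=n-(4+o(1))\,\lambda(\Theta),\tag{1}$$

where $\lambda(\Theta)$ is the first Dirichlet eigenvalue of $-\Delta$. Korányi and MacGibbon (2002) evaluated it for order restrictions. Melkman and Ritov (1987) discovered that for $n=1$ a finite fourth moment can replace normality. They also pointed out that the problem of $n$ different means does not reduce to theirs, and left it open.

When $n$ grows, the results we know of are of another kind. Pinsker (1980) found the leading term of the risk for ellipsoids, and Neykov (2023) found its order for all bounded convex sets, both for normal errors. Neither determines a saving that is $o(n)$. Fathi, Goldstein, Reinert and Saumard (2022) allow general errors, but study particular procedures such as James–Stein shrinkage. The classical proofs of (1) regard the error as a small displacement of the parameter, and this breaks down in high dimension. For example, if $\Theta=[-s,s]^n$ and $n$ is large enough, a normal observation lies outside $100\,\Theta$ with probability near one.

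We show that (1) nevertheless holds with no restriction on the dimension or on the shape of the convex body, for i.i.d. errors with tails $o(t^{-4})$. All that is asked of the bodies is a Lindeberg condition on the Fisher information matrix of the squared eigenfunction. This condition is necessary already for normal errors, so it describes exactly when (1) is universal (Theorem 2 and Corollary 3). It is satisfied whenever $\Theta$ contains a cube whose side tends to infinity, however slowly. A single estimate, depending on $\Theta$ alone, attains (1) for all these error laws. We have not found the statement in the literature even in the normal case.

Theorem 8 treats dependent errors that satisfy a Poincaré inequality, and hence all isotropic log-concave errors. It requires a stronger condition on $\Theta$, which contains a factor of at most $\log(en)$. As applications we obtain exact constants for ordered means and for matrices of bounded operator norm. A counterexample shows that pairwise independence of the errors is not enough.

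**2. Main results.** Let $\Theta\subset\mathbb R^n$ be compact and convex with nonempty interior. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|_p$ for $L^p$ norms, and $C$ for absolute constants. Auxiliary random vectors are independent of each other and of $X$. If $X$ has law $K$, put

$$R(\delta,\vartheta,K)=E|\delta(\vartheta+X)-\vartheta|^2,\qquad R(\Theta,K)=\inf_\delta\sup_{\vartheta\in\Theta}R(\delta,\vartheta,K).$$

Under a prior on $\Theta$ the Bayes estimate is $Y-E(X|Y)$. Thus, when $E|X|^2=n$, every prior gives

$$n-R(\Theta,K)\le E|E(X|Y)|^2.\tag{2}$$

The *score* of a random vector $W$, if it exists, is the square integrable function $S_W$ of $W$ such that

$$E\nabla f(W)=Ef(W)S_W,\qquad f\in C_c^\infty.\tag{3}$$

It exists exactly when $W$ has a density $p$ with $\sqrt p\in H^1(\mathbb R^n)$, and then $S_W=-(\nabla p/p)(W)$. By truncation, (3) extends to locally Lipschitz $f$ with $f(W)\in L^2$ and $\nabla f(W)\in L^1$. If some square integrable $\xi$ can replace $S_W$ in (3), then $S_W=E(\xi|W)$. In particular $S_{W+W'}=E(S_W|W+W')$ for independent summands. Put $J(W)=ES_WS_W^{\mathsf T}$ and $I(W)=\operatorname{tr}J(W)$.

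Let $\varphi$ be the normalized first Dirichlet eigenfunction of $\Theta$, and let $Z$ have density $\varphi^2$. Translate $\Theta$ so that $EZ=0$, and set

$$J=J(Z),\qquad T=\operatorname{tr}J=4\lambda(\Theta).$$

By Rayleigh's principle,

$$I(W)\ge T/b^2\quad\text{whenever } W\in b\Theta\text{ almost surely}.\tag{4}$$

With $j_1,\dots,j_n$ the eigenvalues of $J$, define

$$\rho=\rho(\Theta)=\frac1T\sum_k\frac{j_k^2}{1+j_k}.$$

Along a sequence of bodies, $\rho\to0$ is the Lindeberg condition that $\sum_{j_k>\varepsilon}j_k=o(T)$ for every $\varepsilon>0$. For $\Theta=[-s,s]$ we have $T=\pi^2/s^2$ and $\rho=\pi^2/(s^2+\pi^2)$. The function $x^2/(1+x)$ is convex and at least $\frac12\min(x,x^2)$, and the diagonal of $J$ is majorized by its spectrum. Therefore

$$\sum_k\min(j_k,j_k^2)\le2\rho T,\qquad\sum_i\min(J_{ii},J_{ii}^2)\le2\rho T.\tag{5}$$

The need for $\rho\to0$ is a form of the inequality of Van Trees (1968).

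PROPOSITION 1. *If $X$ is standard normal, then $n-R(\Theta,K)\le I(Z+X)\le(1-\rho)T$.*

PROOF. For $Y=Z+X$ we have $S_Y=E(X|Y)=E(S_Z|Y)$, so the first inequality is (2). With $B=(\mathrm{Id}+J)^{-1}$ we also have $S_Y=E[BS_Z+(\mathrm{Id}-B)X\,|\,Y]$. Hence $I(Y)\le\sum j_k/(1+j_k)=(1-\rho)T$. □

For $A\ge1$ and $0<h\le1/25$, let $\mathbf K(A,h)$ be the family of laws under which $X_1,\dots,X_n$ are independent and, for each $i$,

(a) $EX_i=0$,

(b) $EX_i^2\le1$,

(c) $E[X_i^2;|X_i|>A]\le h$.

For the lower bound we use the following condition, which implies (b) and (c):

(d) $EX_i^2=1$, and $t^4P(|X_i|>t)\le h^2$ for all $t\ge A$.

Our estimates have the following form. Fix $a,c\in(0,1]$, $b\ge1$ and a square integrable random vector $U$. Let $d_b(y)$ be the distance from $y$ to $b\Theta$, and let $P_by$ be the nearest point. Let $\Lambda$ be the lowest eigenvalue of $-4\Delta+c\,d_b^2$ on $\mathbb R^n$, with normalized eigenfunction $w>0$, and put $\psi=-2\nabla\log w$. The eigenvalue equation reads

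$$2\operatorname{div}\psi-|\psi|^2=\Lambda-c\,d_b^2.\tag{6}$$

We check in the Appendix that $\psi$ is $C^1$, grows at most linearly, and has $\partial_i\psi_i\ge0$. Define

$$\delta_0(y)=y-aE\psi(y+U),\qquad\delta(y)=\frac{\delta_0(y)+2cP_1y}{1+2c}.\tag{7}$$

THEOREM 2. *Let $A\ge1$ and $0<h\le1/25$. Let $\Theta$ be a convex body, of any dimension $n$, with $\rho(\Theta)\le h^{10}/A^6$.*

(i) *In* (7) *take $a=1-4h$, $b=1+h$, $c=h^7/A^4$, and let the coordinates of $U$ be independent with density $e^{-|x|/\ell}/(2\ell)$, where $\ell=A/h$. Then*

$$R(\delta,\vartheta,K)\le n-4(1-25h)\lambda(\Theta)\qquad\text{for all }\vartheta\in\Theta,\ K\in\mathbf K(A,h).$$

(ii) *If $K\in\mathbf K(A,h)$ satisfies* (d), *then*

$$R(\Theta,K)\ge n-4(1+Ch)\lambda(\Theta).$$

COROLLARY 3. *For any sequence of convex bodies, of arbitrary dimensions, the following are equivalent.*

1. *$\rho(\Theta)\to0$.*
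2. *Formula* (1) *holds for standard normal errors.*
3. *Formula* (1) *holds for i.i.d. errors from every fixed law with mean $0$, variance $1$ and $t^4P(|X_1|>t)\to0$.*

Indeed, 3 implies 2, and 2 implies 1 by Proposition 1. For a law as in 3 and any $h$, condition (d) holds with some $A$, so 1 implies 3 by the theorem.

REMARK. The choice $h=\rho^{1/16}$, $A=1/h$ makes $\delta$ depend on $\Theta$ only. As $\rho\to0$, this estimate attains (1) for every law in 3, since (c) eventually holds when $E|X_1|^3<\infty$. The theorem also covers unknown errors, in the manner of Melkman and Ritov. Suppose each $X_i$ may have any law from a family that satisfies (a) and (b), has uniformly integrable squares, and contains one law as in 3. Then (1) holds, as $\rho\to0$, for the risk maximized over that family as well. We have not optimized the powers of $h$ and $A$.

PROOF OF THEOREM 2. The argument uses three lemmas, whose proofs are in the Appendix.

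*The eigenvalue.* We first show that $\Lambda$ is almost $T$. The density $w^2$ may put nearly all its mass outside $b\Theta$, so truncating it is useless. Instead we project it onto the body and add a little noise. The noise is needed only in the directions that the projection collapses.

LEMMA 4. *Let $W$ and $V$ have scores, with $E|W|^2<\infty$ and $V\in\Theta$. There is a symmetric matrix $0\le Q\le\mathrm{Id}$ with $\operatorname{tr}Q\le[I(W)\,Ed_b(W)^2]^{1/2}$ such that, for all $\varepsilon>0$,*

$$\frac{T}{(b+\varepsilon)^2}\le I(W)+\frac{\operatorname{tr}QJ(V)}{\varepsilon^2}.$$

Let $W$ have density $w^2$. Then $I(W)+cEd_b(W)^2=\Lambda$, and $\Lambda\le T/b^2\le T$ because the eigenfunction of $b\Theta$ is a trial function. The lemma gives

$$\Lambda\ge\frac T{(b+h)^2}-\frac{\operatorname{tr}QJ(V)}{h^2},\qquad\operatorname{tr}Q\le\frac T{2\sqrt c}.\tag{8}$$

Take $V=Z$, and let $q_k\in[0,1]$ be the diagonal entries of $Q$ in an eigenbasis of $J$. By (5),

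$$\operatorname{tr}QJ\le\sum_{j_k>1}j_k+\Big(\sum_k q_k\Big)^{1/2}\Big(\sum_{j_k\le1}j_k^2\Big)^{1/2}\le(2\rho+\rho^{1/2}c^{-1/4})T\le3h^3T.$$

Hence $\Lambda\ge(1-7h)T$.

*The risk of $\delta$.* Stein's identity is not available, and a Taylor expansion would leave an error that grows with $n$. After Laplace smoothing, however, the half of the identity that we need holds with a small relative error.

LEMMA 5. *Let $U$ be as in* (i), *let $\xi$ satisfy* (a)–(c), *and let $f$ be a nondecreasing $C^1$ function of at most linear growth. Then*

$$E\xi f(\xi+U_1)\ge(E\xi^2-3h)\,Ef'(\xi+U_1).$$

*Moreover, $E\operatorname{dist}(U,h\Theta)^2\le5\ell^4T/h^2$.*

Fix $\vartheta\in\Theta$, and evaluate $\psi$ and its derivatives at $Y+U$. Put $v_i=EX_i^2$ and $m_i=E\partial_i\psi_i\ge0$. Applying the lemma conditionally on the other coordinates gives $EX_i\psi_i\ge(v_i-3h)m_i$. Also $m_i=\ell^{-1}E\psi_i\operatorname{sgn}U_i$, so that $2am_i\le1+a^2m_i^2\le1+a^2h^2E\psi_i^2$. Therefore

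$$v_i-2aEX_i\psi_i\le v_i+2a(1-v_i)m_i-2a(1-3h)m_i\le1+a^2h^2E\psi_i^2-2a(1-3h)m_i.$$

Sum over $i$. Using Jensen's inequality, the bound $a(1+h^2)\le1-3h$, and (6), we get

$$\begin{aligned}R(\delta_0,\vartheta,K)&\le E|X-a\psi|^2\le n-a(1-3h)E[2\operatorname{div}\psi-|\psi|^2]\\&\le n-(1-7h)\Lambda+cEd_b(Y+U)^2.\end{aligned}$$

Since $b\Theta=\Theta+h\Theta$, we have $d_b(Y+U)\le d_1(Y)+\operatorname{dist}(U,h\Theta)$. Since $c\ell^4/h^2=h$, the second part of Lemma 5 gives

$$R(\delta_0,\vartheta,K)\le n-(1-24h)T+2cEd_1(Y)^2.\tag{9}$$

For heavy-tailed errors the last term may be much larger than $T$. This is why (7) contains the projection. The inequality $|P_1Y-\vartheta|^2\le|X|^2-d_1(Y)^2$ and the convexity of the loss yield

$$(1+2c)R(\delta,\vartheta,K)\le R(\delta_0,\vartheta,K)+2c\,[n-Ed_1(Y)^2].\tag{10}$$

The unwanted term cancels. As $2c\le h$, (i) follows from (9) and (10).

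*The lower bound.* We use the prior $\vartheta=(1-h)Z+hZ'$, where $Z'$ is a copy of $Z$. Let $g$ be its density and $S$ its score. The Appendix shows that $g$ is $C^2$ and that

$$ES_i^2\le J_{ii}/(1-h)^2,\qquad ES_i^4\le3J_{ii}^2/h^2.\tag{11}$$

LEMMA 6. *Let $\xi$ satisfy* (a) *and* (d). *Let $p\ge0$ be a compactly supported $C^2$ function on the line for which $I_k=\int_{p>0}|p'|^k/p^{k-1}$ is finite, $k=2,4$. Then, with $0/0=0$,*

$$\left(\int\frac{[E\xi p(y-\xi)]^2}{Ep(y-\xi)}\,dy\right)^{1/2}\le(1+Ch)I_2^{1/2}+C\min\{A^2I_2^{1/2},A^3I_4^{1/2}\}.$$

Write $\vartheta_{-i}$ and $X_{-i}$ for the coordinates other than the $i$th. The vector $Y$ is a function of $(Y_i,\vartheta_{-i},X_{-i})$, and $X_{-i}$ is independent of $(X_i,\vartheta)$. Hence

$$\|E(X_i|Y)\|_2\le\|E(X_i|Y_i,\vartheta_{-i})\|_2.$$

The square of the right side is the integral in Lemma 6, with $p=g(\cdot,\vartheta_{-i})$, integrated over $\vartheta_{-i}$. Minkowski's inequality and (11) therefore give

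$$\|E(X_i|Y)\|_2\le(1+Ch)J_{ii}^{1/2}+CA^3h^{-1}\min(J_{ii},J_{ii}^2)^{1/2}.$$

Now take the Euclidean norm in $i$ and use (5):

$$\|E(X|Y)\|_2\le(1+Ch+CA^3h^{-1}\rho^{1/2})T^{1/2}\le(1+Ch)T^{1/2}.$$

By (2) this proves (ii). □

The Lindeberg condition can be checked without knowing $\varphi$. Let

$$\iota=\min\{\|J(V)\|_{\rm op}:V\in\Theta\text{ almost surely}\}.$$

The minimum is attained, by Rellich's theorem and lower semicontinuity. Apart from a smoothness convention, $\iota^{1/2}$ is the information capacity that Smirnov and Vershynin (2026) introduced in discrepancy theory. By (4) and the choice $V=Z$, we have $T/n\le\iota\le T$.

PROPOSITION 7. *For every convex body, $T/(n+T)\le\rho\le3\iota^{1/3}$. If $\Theta$ contains a cube of side $2s$, in any orientation, then $\iota\le\pi^2/s^2$.*

PROOF. The first inequality is Jensen's. For the second, let $Y=Z+X$ with $X$ standard normal. Then

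$$Ed_1(Y)^2\le E\langle X,Y-P_1Y\rangle=E\langle S_Y,Y-P_1Y\rangle,$$

so $Ed_1(Y)^2\le I(Y)\le(1-\rho)T$. Lemma 4, with $W=Y$, $b=1$ and $V$ attaining $\iota$, gives $1-2\varepsilon\le1-\rho+\iota/\varepsilon^2$. Take $\varepsilon=\iota^{1/3}$. Finally, on $[-s,s]^n$ the product of the densities $s^{-1}\cos^2(\pi x_i/2s)$ has information matrix $\pi^2s^{-2}\,\mathrm{Id}$. □

We turn to dependent errors. Suppose that

$$EX=0,\qquad EXX^{\mathsf T}=\mathrm{Id},\qquad\operatorname{Var}f(X)\le\kappa E|\nabla f(X)|^2\ \text{ for smooth }f.\tag{12}$$

Then $\kappa\ge1$. Every log-concave $X$ with mean zero and identity covariance satisfies (12) with an absolute constant $\kappa$. This is the recently proved Kannan–Lovász–Simonovits conjecture; see Bizeul, Klartag and Lehec (2026, Theorem 1.1).

THEOREM 8. *Let $K$ satisfy* (12), *let $\Theta$ be a convex body, and define $h$ by*

$$h^3=\kappa\,\iota^{1/2}\log(en\iota/T).$$

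*If $h\le1/25$, then*

$$|R(\Theta,K)-n+4\lambda(\Theta)|\le Ch\,\lambda(\Theta).$$

*In particular,* (1) *holds uniformly over isotropic log-concave errors and over bodies that contain a cube of side $2s$, as $s/\log(en)\to\infty$.*

PROOF. Let $m=2+\lceil\log(n\iota/T)\rceil$, let $V_1,\dots,V_m$ each attain $\iota$, and put

$$U=hZ+\frac hm(V_1+\dots+V_m)\in2h\Theta.$$

For normal errors $E(X|X+U)$ is exactly the score of $X+U$. The Appendix shows that this remains nearly true under (12).

LEMMA 9. $\ \|E(X|X+U)-S_{X+U}\|_2\le12hT^{1/2}$.

For the lower bound on the risk, use the prior $\vartheta=(1-2h)Z'+U$. Then $E(X|Y)-S_Y$ is the conditional expectation, given $Y$, of the vector in the lemma. Also $I(Y)\le T/(1-2h)^2$. Hence $\|E(X|Y)\|_2\le(1+Ch)T^{1/2}$, and (2) applies.

For the upper bound, use (7) with this $U$ and with $a=1-h$, $b=1+2h$, $c=h$. Since $\iota\le h^6$, inequality (8) with $V=V_1$ gives $\Lambda\ge(1-7h)T$. Fix $\vartheta$ and evaluate $\psi$ at $Y+U$. By the lemma,

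$$2E\langle X,\psi\rangle\ge2E\operatorname{div}\psi-24hT^{1/2}\|\psi\|_2\ge2E\operatorname{div}\psi-h\|\psi\|_2^2-144hT.$$

Because $a+h=1$ and $d_b(Y+U)\le d_1(Y)$, equation (6) yields

$$R(\delta_0,\vartheta,K)\le n-a\Lambda+144hT+cEd_1(Y)^2.$$

Now (10) completes the proof. □

We do not know whether the logarithm can be removed. It is bounded for families of bodies with $\iota\le CT/n$. For such families, Proposition 7 shows that $\rho\to0$ if and only if $\lambda(\Theta)=o(n)$. When this happens, (1) holds both for the errors of Corollary 3 and for all isotropic log-concave errors. The three examples below are families of this kind, and their expansions refer to both types of error.

EXAMPLE 1 (ordered means). Let $\Theta=\{0\le\vartheta_1\le\dots\le\vartheta_n\le s\}$. The determinant $\det[\sin kt_l]_{k,l\le n}$ is a nonzero multiple of $\prod_l\sin t_l\prod_{k<l}(\cos t_k-\cos t_l)$. With $t_l=\pi\vartheta_l/s$, it is an eigenfunction that vanishes on the boundary of $\Theta$ and nowhere inside. So $\lambda=\pi^2s^{-2}\sum_{k\le n}k^2$. The body contains a cube of side $s/n$, whence $\iota\le3T/n$. Consequently

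$$R(\Theta,K)=n-(1+o(1))\frac{2\pi^2n(n+1)(2n+1)}{3s^2}\qquad\text{as }s/n\to\infty,$$

and for normal errors this holds in no wider range.

For comparison, the uniform prior on the $n+1$ vertices has a covariance $\Sigma$ whose inverse is $(n+1)s^{-2}$ times the tridiagonal matrix $(-1,2,-1)$. The maximum risk of an affine estimate is therefore at least $n-\operatorname{tr}(\mathrm{Id}+\Sigma)^{-1}\ge n-2n(n+1)/s^2$. The factor $\pi^2$ by which the nonlinear saving exceeds the linear one on an interval thus becomes, asymptotically, at least $\pi^2(2n+1)/3$.

EXAMPLE 2 (matrices). Let $\Theta$ be the set of Hermitian $N\times N$ matrices of operator norm at most $s$, with the Frobenius norm, so that $n=N^2$. On functions of the eigenvalues $x_1,\dots,x_N$ the Laplacian acts as $D^{-1}\Delta_xD$, where $D=\prod_{k<l}(x_l-x_k)$. As in Example 1, $\varphi$ is proportional to $D^{-1}\det[\sin(k\pi(x_l+s)/2s)]$, and $T=\pi^2s^{-2}\sum_{k\le N}k^2$.

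Let $V=(Z+\zeta\,\mathrm{Id})/2$, where $\zeta$ has the $\cos^2$ density on $[-s,s]$. By unitary invariance, $J(V)$ is scalar on the traceless matrices. Since $I(V)\le4T$, it is at most $4T/(N^2-1)$ there. In the remaining direction it is at most $4\pi^2/(Ns^2)\le4T/n$. So $\iota\le6T/n$, and

$$R(\Theta,K)=N^2-(1+o(1))\frac{\pi^2N(N+1)(2N+1)}{6s^2}\qquad\text{as }s/\sqrt N\to\infty.$$

Again the range is the widest possible for normal errors.

EXAMPLE 3 (any body in isotropic position). Suppose the uniform distribution on $\Theta$ has covariance $s^2\,\mathrm{Id}$. Brazitikos (2026, Theorem 5.3) proved that then $\iota\le C/s^2$. The entropy $H$ of $Z$ is at most that of the uniform distribution, and hence at most that of $N(0,s^2\mathrm{Id})$. The inequality $I(Z)\ge2\pi en\,e^{-2H/n}$ of Stam (1959) gives $T\ge n/s^2$. So $\iota\le CT/n$, and (1) holds as $s\to\infty$, uniformly over all such bodies in all dimensions.

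It remains to discuss the assumptions on the errors. The tail condition $o(t^{-4})$ cannot be relaxed to $O(t^{-4})$, as Melkman and Ritov (1987) showed for $n=1$. The next example concerns independence.

COUNTEREXAMPLE. Let $v_1,\dots,v_n$ be the rows of a Hadamard matrix, and let $X$ be uniform on $\{\pm v_j\}$. Its coordinates are pairwise independent random signs. Let $m=\lfloor n^{3/4}\rfloor$ and $\Theta=m\operatorname{conv}\{\pm v_j\}$. In the orthonormal basis $v_j/\sqrt n$ this is the $\ell_1$ ball of radius $m\sqrt n$. It contains a cube of side $2m/\sqrt n$, so $\rho\to0$.

As a prior, take the sum of $m$ copies of $X$. By exchangeability $E(X|Y)=Y/(m+1)$, and (2) gives $n-R(\Theta,K)\le n/(m+1)$.

On the other hand, in the same basis the density of $Z_j$ is bounded by $\frac12J_{jj}^{1/2}$, so $E|Z_j|\ge\frac12J_{jj}^{-1/2}$. Since $\sum E|Z_j|\le m\sqrt n$, Jensen's inequality gives $T\ge n^2/(4m^2)$. Hence

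$$\frac{n-R(\Theta,K)}{4\lambda(\Theta)}\le\frac{4m}n\to0,$$

whereas for independent signs this ratio tends to $1$.

## APPENDIX

We begin with the properties of $\psi$. The potential $c\,d_b^2$ is convex and $C^1$, and it tends to infinity. So $w$ exists, is positive and $C^2$, and is log-concave by Brascamp and Lieb (1976, Section 6). Thus $\nabla\psi$ is positive semidefinite. On the ball of radius $(1+|y|)^{-1}$ about $y$, rescaled to unit radius, the equation for $w$ has coefficients bounded uniformly in $y$. Harnack's inequality and the interior gradient estimate give $|\psi(y)|=O(1+|y|)$. Then (6) gives $|\nabla\psi(y)|\le\operatorname{div}\psi(y)=O(1+|y|^2)$. These constants may depend on $n$ and $\Theta$. They serve only to ensure integrability.

PROOF OF LEMMA 4. The map $r(y)=y-P_by$ is Lipschitz and is the gradient of $d_b^2/2$. Both $d_b^2/2$ and

$$|y|^2/2-d_b(y)^2/2=\max_{z\in b\Theta}\big(\langle y,z\rangle-|z|^2/2\big)$$

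are convex. Hence the Jacobian of $r$ exists almost everywhere, is symmetric, and lies between $0$ and $\mathrm{Id}$. Let $D$ be its value at $W$, and put $Q=ED$. By (3),

$$\operatorname{tr}Q=E\langle r(W),S_W\rangle\le[I(W)\,Ed_b(W)^2]^{1/2}.$$

Take $V$ independent of $W$ and put $W^*=P_bW+\varepsilon V$, which lies in $(b+\varepsilon)\Theta$. For $f\in C_c^\infty$, apply (3) first to $W$ with $V$ fixed, and then to $V$ with $W$ fixed:

$$E(\mathrm{Id}-D)\nabla f(W^*)=Ef(W^*)S_W,\qquad ED\nabla f(W^*)=\varepsilon^{-1}Ef(W^*)DS_V.$$

Adding these shows that $W^*$ has score $E(S_W+\varepsilon^{-1}DS_V\,|\,W^*)$. The two summands are orthogonal, because $S_V$ is centered and independent of $W$. Since $D^2\le D$,

$$I(W^*)\le I(W)+\varepsilon^{-2}\operatorname{tr}[(ED^2)J(V)]\le I(W)+\varepsilon^{-2}\operatorname{tr}QJ(V).$$

Now apply (4). □

PROOF OF LEMMA 5. Let $p$ be the density of $U_1$. Since $E\xi=0$,

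$$E\xi f(\xi+U_1)=\int f'(z)k(z)\,dz,\qquad k(z)=E\Big[\xi\int_0^\xi p(z-t)\,dt\Big].$$

Here $k$ is the convolution of $p$ with the kernel $\bar k$ of Melkman and Ritov, now familiar as the zero-bias density of Goldstein and Reinert (1997). We compare $k(z)$ pointwise with $Ep(z-\xi)$.

A shift of length at most $A$ changes $p$ by a factor between $e^{-h}$ and $e^h$. If $|\xi|\le A$, the quantity in brackets is therefore at least $e^{-h}\xi^2p(z)$. Moreover $p(z)\ge e^{-h}E[p(z-\xi);|\xi|\le A]$. If $|\xi|>A$, keep only those $t$ within $A$ of $\xi$. The bracket is then at least $A^2e^{-h}p(z-\xi)$. As $A^2\ge1\ge E\xi^2$, the two cases together give

$$k(z)\ge e^{-2h}E[\xi^2;|\xi|\le A]\,Ep(z-\xi)\ge(E\xi^2-3h)\,Ep(z-\xi).$$

Integrating against $f'\ge0$ proves the first assertion.

For the second, let $r(y)$ be $y$ minus its projection on $h\Theta$, evaluated at $U+hZ$. Since $EZ=0$, Jensen's inequality gives $E\operatorname{dist}(U,h\Theta)^2\le E|r|^2$. Since $hZ\in h\Theta$, we have $|r|^2\le\langle U,r\rangle$. The Laplace law satisfies $EU_1f(U_1)=E\tau(U_1)f'(U_1)$ for Lipschitz $f$, where $\tau(x)=\ell(\ell+|x|)$ and $E\tau(U_1)^2=5\ell^4$. Integrate by parts in $U_i$ and then in $Z$:

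$$E|r|^2\le\sum_iE\tau(U_i)\partial_ir_i=h^{-1}\sum_iE\tau(U_i)(S_Z)_i\,r_i\le h^{-1}(5\ell^4T)^{1/2}\|r\|_2.\qquad\square$$

PROOF OF (11). Let $p_1,p_2$ be the densities of $(1-h)Z$ and $hZ'$. They have compact support and belong to $H^1$, because $\varphi$ is bounded. So $g=p_1*p_2$ is $C^2$. The first bound follows from $S=E(S_Z|\vartheta)/(1-h)$. Next, $\partial_i^2g=\partial_ip_1*\partial_ip_2$, which gives

$$\frac{\partial_i^2g}{g}(\vartheta)=\frac{E[(S_Z)_i(S_{Z'})_i\,|\,\vartheta]}{h(1-h)},\qquad\int_{g>0}\frac{(\partial_i^2g)^2}g\le\frac{J_{ii}^2}{h^2(1-h)^2}.$$

The remaining step is the inequality of Lions and Villani (1995). For $\eta>0$, integration by parts gives

$$\int\frac{(\partial_ig)^4}{(g+\eta)^3}=\frac32\int\frac{(\partial_ig)^2\,\partial_i^2g}{(g+\eta)^2}.$$

Both integrands vanish where $g=0$. Apply the Cauchy–Schwarz inequality and let $\eta\to0$ to obtain $ES_i^4\le\frac94\int_{g>0}(\partial_i^2g)^2/g\le3J_{ii}^2/h^2$. □

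PROOF OF LEMMA 6. Put $u=p^{1/2}$ and $v=p^{1/4}$. Approximating $p$ by $p+\eta$ shows that both are absolutely continuous, with $\|u'\|_2^2=I_2/4$ and $\|v'\|_4^4=I_4/256$. Define

$$M(y)=\sup_{x\ne0}\frac{|u(y-x)-u(y)|}{|x|},\qquad N(y)=\int_{y-A}^{y+A}|v'|.$$

The Hardy–Littlewood maximal inequality gives $\|M\|_2\le CI_2^{1/2}$, and Young's inequality gives $\|N^2\|_2\le CA^2I_4^{1/2}$.

Fix $y$ and put

$$\mu^2=Ep(y-\xi),\qquad u_0=\min_{|x|\le A}u(y-x),\qquad D=u(y-\xi)-u_0.$$

By (d), $P(|\xi|\le A)\ge1-h^2$. So $u_0\le(1+h)\mu$ and $ED^2\le\mu^2+u_0^2\le3\mu^2$. Since $E\xi=0$,

$$E\xi p(y-\xi)=2u_0E\xi D+E[\xi D^2;|\xi|\le A]+E[\xi D^2;|\xi|>A].\tag{A.1}$$

We bound the $L^2(dy)$ norm of each term divided by $\mu$.

In the first term $E\xi D=E\xi[u(y-\xi)-u(y)]$. By Minkowski's inequality its norm is at most $E\xi^2\|u'\|_2=\frac12I_2^{1/2}$. This term contributes at most $(1+h)I_2^{1/2}$.

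When $|\xi|\le A$, we have

$$0\le D\le\min\{u(y-\xi),\ 2AM,\ 2Nv(y-\xi)\}.$$

Thus $D^2\le u(y-\xi)\min(2AM,4N^2)$. As $Eu(y-\xi)\le\mu$, the second term of (A.1) is at most $\mu\min(2A^2M,4AN^2)$ in absolute value. It contributes at most $C\min(A^2I_2^{1/2},A^3I_4^{1/2})$.

When $|\xi|>A$, we have $|D|\le(|\xi|+A)M\le2|\xi|M$. Condition (d) gives $E[|\xi|^3;|\xi|>\max(t,A)]\le4h^2/t$ for every $t>0$. Splitting at $|\xi|=t$,

$$E[|\xi|D^2;|\xi|>A]\le\inf_{t>0}\big(3t\mu^2+16h^2M^2/t\big)\le14h\mu M.$$

The third term therefore contributes at most $ChI_2^{1/2}$. □

PROOF OF LEMMA 9. We use a cumulant expansion of the type in Barbour (1986). Its remainder is controlled by the Poincaré inequality, as in the Stein kernel constructions of Courtade, Fathi and Pananjady (2019) and Fathi (2021).

By (12), $X$ has a moment generating function near zero. Let $B_q$ be its cumulant tensor of order $q+1$, divided by $q!$. Write $B_q(v)$ for the contraction with a vector $v$, so that $B_1(v)=v$. For a unit vector $v$, an integer $r\ge2$ and a smooth $f$ whose derivatives grow polynomially, put

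$$L_{v,r}(f)=E\langle v,X\rangle f(X)-\sum_{q=1}^{r-1}\langle B_q(v),E\nabla^qf(X)\rangle.$$

By the relation between moments and cumulants, $L_{v,r}$ vanishes on polynomials of degree less than $r$. On polynomials of degree $r$ it equals $\langle B_r(v),\nabla^rf\rangle$.

Given $f$, solve a triangular system to find a polynomial $p$ of degree less than $r$ with $E\nabla^q(f-p)(X)=0$ for $0\le q<r$. Then $L_{v,r}(f)=E\langle v,X\rangle(f-p)(X)$, and $r$ applications of (12) give

$$|L_{v,r}(f)|\le\kappa^{r/2}\|\nabla^rf(X)\|_2.\tag{A.2}$$

The choice $f(x)=\langle B_r(v),x^{\otimes r}\rangle/r!$ shows that $|B_r(v)|\le\kappa^{r/2}$.

Let $F\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ satisfy $\|F(X+U)\|_2=1$, and put $f_k(x)=EF_k(x+U)$. With $F$ evaluated at $X+U$,

$$E\langle X-S_{X+U},F\rangle=\sum_{q=2}^{m-1}\sum_k\langle B_q(e_k),E\nabla^qf_k(X)\rangle+\sum_kL_{e_k,m}(f_k).\tag{A.3}$$

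By density it suffices to bound this by $12hT^{1/2}$.

Let $\sigma_0=S_Z/h$ and $\sigma_j=mS_{V_j}/h$ be the scores of the summands of $U$. Put $\beta=m\iota^{1/2}/h$ and $\alpha=\kappa^{1/2}\beta$. For $j\ge1$ the covariance of $\sigma_j$ is at most $\beta^2\mathrm{Id}$. So contracting an independent tensor with $\sigma_j$ multiplies its $L^2$ norm by at most $\beta$.

Integrate by parts once in each of $q$ different summands of $U$. The $q$th term of (A.3) becomes $E\langle F,B_q(\sigma_0,\sigma_1,\dots,\sigma_{q-1})\rangle$. Since $B_q$ is symmetric, the bound on $|B_q(v)|$ applies to the slot occupied by $\sigma_0$. This term is therefore at most

$$\beta^{q-1}\|B_q(\sigma_0)\|_2\le\beta^{q-1}\kappa^{q/2}\|\sigma_0\|_2=\alpha^{q-1}(\kappa T)^{1/2}/h.$$

For the remainder, $\nabla^mf_k(x)=EF_k(x+U)\,\sigma_1\otimes\dots\otimes\sigma_m$. Testing against a unit tensor gives $|\nabla^mf_k(x)|^2\le\beta^{2m}EF_k(x+U)^2$. By (A.2), the last sum in (A.3) is at most

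$$\alpha^m\sum_k\|F_k(X+U)\|_2\le n^{1/2}\alpha^m.$$

Finally, $m\le3\log(en\iota/T)$, so $\alpha\le\kappa^{1/2}\alpha\le3h^2$. In particular $e^{1/2}\alpha\le\frac12$. Since $n\iota\le e^{m-2}T$,

$$n^{1/2}\alpha^m\le m(e^{1/2}\alpha)^{m-2}\,\alpha(\kappa T)^{1/2}/h\le2\alpha(\kappa T)^{1/2}/h.$$

The terms with $2\le q<m$ also sum to at most $2\alpha(\kappa T)^{1/2}/h$. The total is at most $4\alpha(\kappa T)^{1/2}/h\le12hT^{1/2}$. □
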